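# Evaluating the worst-case cost of sharing hyperparameters in spatial data analysis with the generalized fused lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

In spatially varying coefficients (SVC) models, the generalized fused lasso can be used with one hyperparameter for all explanatory variables, one for each, or any number $k$ in between. Information criteria have been proposed for choosing among such classes of prior distributions, and we determine how much can be at stake in this choice. We consider the posterior mode under fusion penalties, with Gaussian errors and a design of bounded condition number. The sample size tends to infinity while the $M$ regions and the true coefficients stay fixed.

For a fixed number $p>k$ of variables, we compare the best predictive risk with $k$ hyperparameters to the best with $p$. Over connected planar adjacency graphs and all coefficients, the largest ratio is $M^{\alpha_k}$ up to logarithmic factors, where $\alpha_1=1/2$ and $\alpha_k=2/(2k+1)$ for $k\ge2$. The lower bound comes from subgraphs of the square lattice. On them, every choice of $k$ hyperparameters, even one made with knowledge of the truth, has risk of the same order as unpenalized least squares, whereas $k+1$ hyperparameters achieve the polynomial gain. When $p$ is unrestricted, order $\log M$ hyperparameters suffice on every connected graph to come within a constant factor of the best risk, and this order is necessary on some planar graphs.

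## 1 Introduction

The effect of an explanatory variable often depends on location, and SVC models describe this by giving each region its own regression coefficients (Gelfand et al. 2003). When coefficients are expected to be constant over groups of neighboring regions, a standard approach is to penalize their differences across an adjacency graph by the generalized fused lasso (Hoefling 2010; Li and Sang 2019). The resulting estimator is the posterior mode under Laplace-type priors on the differences. The analyst must then decide whether different variables should share one Laplace distribution.

Kakikawa and Ninomiya (2025) posed this as the problem of selecting the number of Laplace distributions in the prior. Since the widely applicable information criterion (WAIC; Watanabe 2010) does not penalize this number, they adapted the prior intensified information criterion (PIIC; Ninomiya 2021). They applied it to two classes: Model 1, with a common hyperparameter, and Model 2, with one hyperparameter per variable. In their experiments, which have at most 50 regions, making Model 2 available to PIIC improves the reported risk by up to a few percent. No criterion can do better than the best member of the classes offered to it. It is therefore natural to ask how large the gain can be, and how much of it an intermediate class can capture.

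Existing risk bounds for the fused lasso on graphs mostly concern a single coefficient surface. They cover general graphs (Padilla et al. 2018; Fan and Guan 2018) and, in more detail, the square lattice (Hütter and Rigollet 2016; Chatterjee and Goswami 2021; Zhang 2026). For several hyperparameters, Le et al. (2026) bound the statistical complexity of tuning, and the preprint arXiv:2612.50552 compares the validation errors attainable with shared and feature-wise penalties in subset selection. To our knowledge, the dependence of the best fused lasso risk on the number of distinct hyperparameters has not been determined.

In this paper, we answer this question for the posterior mode under fusion penalties, assuming Gaussian errors and a well-conditioned design. As in Kakikawa and Ninomiya (2025), the sample size grows with the graph and the coefficients fixed. For a fixed number $p>k$ of variables, restricting to $k$ hyperparameters on a connected planar graph with $M$ regions costs, in the worst case and up to logarithms, a factor
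$$
M^{\alpha_k},\qquad \alpha_k=\frac{2}{\max\{k+3,\ 2k+1\}}. \tag{1}
$$
The exponents are $1/2,\ 2/5,\ 2/7,\ 2/9,\ldots$. For $k\le2$ the upper bound does not need planarity. In particular, Model 2 can improve on Model 1 by a factor of about $\sqrt M$, and by no more.

Multiplying a hyperparameter by $a\ge1$ multiplies the risk by at most order $a^2$. The difficulty is in lowering it, because the risk can then rise abruptly. We prove two inequalities that limit this rise, one for each term in the maximum in (1), and we construct a single family of graphs that attains both.

Section 2 specifies the model and reduces the risk to a Gaussian distance. Section 3 derives the upper bounds. Section 4 constructs the examples and determines how many hyperparameters are needed when $p$ is unrestricted. Section 5 gives our conclusions, and the appendices contain the remaining proofs.

## 2 Model specification and reduction of the risk

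Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Spatially varying coefficients model

Let $(\mathcal V,\mathcal E)$ be a connected simple graph on $M\ge2$ regions. The $i$-th sample belongs to region $\psi_i$, has explanatory variables $x_i\in\mathbb R^p$, and satisfies
$$
y_i=x_i^{\rm T}\theta_{\psi_i}+\varepsilon_i\qquad(i=1,\ldots,n),
$$
where the $\varepsilon_i$ are independent ${\rm N}(0,\sigma^2)$. We call $\theta_{\cdot j}=(\theta_{m,j})_{m\in\mathcal V}$ the surface of variable $j$. The design is treated as non-random, and we assume the following.

**(C1)** There are $\kappa\ge1$ and $\nu_n\to\infty$ such that, for all large $n$ and every region $m$, the eigenvalues of $\sum_{i:\psi_i=m}x_ix_i^{\rm T}$ lie in $[\nu_n,\kappa\nu_n]$.

Under the random design of Kakikawa and Ninomiya (2025), the strong law of large numbers gives (C1) for almost every realization. There, $\kappa$ can be any number exceeding the condition number of their second moment matrix $J$.

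### 2.2 Generalized fused lasso and classes of prior distributions

Orient the edges, and let $D$ be the incidence matrix, so that $(Du)_e$ is the difference of $u$ along $e$. As in the experiments of Kakikawa and Ninomiya (2025), we use fusion penalties only:
$$
\hat\theta_\lambda=\mathop{\rm argmin}_{\vartheta\in\mathbb R^{Mp}}\Big\{\frac1{2\sigma^2}\sum_{i=1}^n(y_i-x_i^{\rm T}\vartheta_{\psi_i})^2+\frac{\sqrt{\nu_n}}{\sigma}\sum_{j=1}^p\lambda_j\|D\vartheta_{\cdot j}\|_1\Big\}.
$$
The vector $\lambda\in[0,\infty)^p$ may depend on $n$, so penalties of order $n$ are included. Let $\Lambda_k$ be the set of such vectors with at most $k$ distinct components. Both the values and their assignment to variables are free. Models 1 and 2 correspond to $\Lambda_1$ and $\Lambda_p$.

Our loss is
$$
\ell_n(\lambda)=\frac1{\sigma^{2}}\sum_{i=1}^n\{x_i^{\rm T}(\hat\theta_{\lambda,\psi_i}-\theta_{\psi_i})\}^2,
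$$
which is twice the Kullback–Leibler divergence between the true distribution of a replicate of the data and the plug-in predictive distribution. Define
$$
\overline R_k=\limsup_{n\to\infty}\inf_{\lambda\in\Lambda_k}{\rm E}[\ell_n(\lambda)],\qquad
\underline R_k=\liminf_{n\to\infty}{\rm E}\Big[\inf_{\lambda\in\Lambda_k}\ell_n(\lambda)\Big].
$$
The first is the risk of the best non-random choice. The second is the risk of the best choice in hindsight, so it is a lower bound for every selection criterion within $\Lambda_k$. We have $\underline R_k\le\overline R_k\le pM$, where $pM$ is the risk of unpenalized least squares.

### 2.3 Risk of a single surface

Fix a surface $\beta\in\mathbb R^{\mathcal V}$. An edge is a *jump* if $(D\beta)_e\ne0$, and *flat* otherwise. The *groups* are the connected components formed by the flat edges. Let $g$ be the number of groups and $L$ the number of jumps.

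A flow $\omega\in[-1,1]^{\mathcal E}$ is *admissible* if $\omega_e={\rm sgn}(D\beta)_e$ on every jump. The subdifferential of $\|D\cdot\|_1$ at $\beta$ is $F=\{D^{\rm T}\omega:\omega\text{ admissible}\}$, and its support function is
$$
\Delta(u)=\sum_{e\text{ jump}}{\rm sgn}(D\beta)_e\,(Du)_e+\sum_{e\text{ flat}}|(Du)_e|.
$$
For a scalar $\lambda\ge0$, set
$$
d(z,\lambda)={\rm dist}(z,\lambda F)=\max_{\|u\|\le1}\{z^{\rm T}u-\lambda\Delta(u)\}, \tag{2}
$$
and let $r(\lambda)={\rm E}[d(z,\lambda)^2]$ for $z\sim{\rm N}(0,I_M)$. We write $d_j,r_j$ for the surface $\theta_{\cdot j}$, and $d_{\rm c},r_{\rm c}$ for a constant surface.

Oymak and Hassibi (2016) identified $r(\lambda)$ as the small-noise risk of proximal denoising. The following lemma is the version needed here. Its last part is in the spirit of comparisons by Amelunxen et al. (2014) and Foygel and Mackey (2014).

**Lemma 1.** Under (C1), the following hold.

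(a) There are numbers $T_n\to\infty$ and random vectors $\zeta_1,\ldots,\zeta_p$, depending on $n$, such that for large $n$ and all $\lambda$ simultaneously,
$$
\min\Big\{T_n,\ \frac1\kappa\sum_jd_j(\zeta_j,\lambda_j)^2\Big\}\le\ell_n(\lambda)\le\sum_jd_j(\zeta_j,\lambda_j)^2 .
$$
Each $\zeta_j$ has independent centered Gaussian coordinates with variances in $[1,\kappa]$.

(b) $\overline R_k\le\kappa\inf_{\lambda\in\Lambda_k}\sum_jr_j(\lambda_j)$.

(c) There are $\mu_1,\ldots,\mu_p\ge0$ with $\sum_jr_j(\mu_j)\le50\kappa\,\underline R_p$.

The proof is in Appendix A.

Let $v$ be the element of $F$ of smallest norm, and put $b=\|v\|$. We will use four elementary properties.

**(R1)** $r(0)=M$, $\ r(\lambda)\ge g$, and $r(\lambda)\ge\lambda^2b^2$.

**(R2)** If $\lambda\le\mu$, then $d(z,\mu)\le d(z,\lambda)+(\mu-\lambda)b$. Consequently $r(a\lambda)\le a^2r(\lambda)$ for $a\ge1$, and $r_{\rm c}$ is non-increasing.

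**(R3)** $r(\lambda)\ge r_{\rm c}(\lambda)\ge\sum_{m}{\rm E}[(|z_m|-\lambda\deg m)_+^2]$.

**(R4)** Each group has at most $b\sqrt M$ edges to higher groups, and at most $b\sqrt M$ edges to lower groups. Moreover $L\le gb\sqrt M$, and $b\sqrt M\ge1$ unless $\beta$ is constant.

For (R1), the projection of $F$ onto the span of the $g$ group indicators is a single point, and the last bound is Jensen's inequality. For (R2), convexity gives $\lambda F+(\mu-\lambda)v\subset\mu F$. The consequences follow from Minkowski's inequality with (R1), and from $b=0$ for a constant surface. For (R3), $F\subset D^{\rm T}[-1,1]^{\mathcal E}\subset\prod_m[-\deg m,\deg m]$.

For (R4), let $H$ be an upper level set of $\beta$. Every edge leaving $H$ is a downward jump, so the number of these edges is $v^{\rm T}1_H\le b\sqrt M$. The upward edges of a group lie on the boundary of one such set, and so do its downward edges. There are fewer than $g$ nontrivial upper level sets, and their boundaries cover all jumps.

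## 3 Upper bounds on the cost of sharing

Property (R2) lets us round hyperparameters upward to a geometric grid. To make the grid as short as possible, we must also be able to lower large hyperparameters.

### 3.1 Effect of lowering a hyperparameter

The first inequality compares a surface with a constant one.

**Lemma 2.** For every surface, every $z$, and every $\lambda\ge0$,
$$
d(z,\lambda)\le d_{\rm c}(z,\lambda)+2\lambda b+(8\lambda L\|z\|_\infty)^{1/2}.
$$

The second compares two hyperparameters for the same surface. It rests on the fact that $\Delta$ takes integer values on indicator vectors.

**Lemma 3.** For every non-constant surface on a connected graph, and $0<\lambda\le\mu$,
$$
r(\lambda)\le\Big\{2+\frac{C(M\log M)^2}{\lambda^4}\Big\}\,r(\mu).
$$

Both proofs are in Appendix B.

### 3.2 Choice of $k$ hyperparameters

Take $\mu_1,\ldots,\mu_p$ from Lemma 1(c), and write $R=\sum_jr_j(\mu_j)$ and $\mu_*=\min_j\mu_j$. For two values of $\rho\ge1$, we will find $\lambda\in\Lambda_k$ with
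$$
\sum_jr_j(\lambda_j)\le Cp\rho R. \tag{3}
$$

First consider an arbitrary connected graph, and let $\rho=(M^2\log M)^{1/(k+3)}$. If $R\ge M/\rho$, then $\lambda=0$ satisfies (3). Otherwise $\mu_*>0$ by (R1), and we use the $k$ values $\mu_*\rho^{i/2}$ $(i=1,\ldots,k)$. Denote the largest by $\bar\lambda$.

If $\mu_j\le\bar\lambda$, we round $\mu_j$ up to one of these values, which costs a factor of at most $\rho$ by (R2). If $\mu_j>\bar\lambda$, we assign $\bar\lambda$. With $b,g,L$ referring to surface $j$, (R2) and Lemma 2 at $\mu_*$ give
$$
d_j(z,\bar\lambda)\le d_{\rm c}(z,\mu_*)+2\bar\lambda b+(8\mu_*L\|z\|_\infty)^{1/2}.
$$
Here $r_{\rm c}(\mu_*)\le R$ by (R3), and $\bar\lambda^2b^2\le r_j(\mu_j)$ by (R1). Furthermore, (R4) and (R1) give
$$
\mu_*L\le\mu_*gb\sqrt M\le r_j(\mu_j)\frac{\mu_*}{\mu_j}\sqrt{RM}\le r_j(\mu_j)\,M\rho^{-(k+1)/2}.
$$
Since ${\rm E}\|z\|_\infty\le C\sqrt{\log M}$ and $M\sqrt{\log M}=\rho^{(k+3)/2}$, we obtain $r_j(\bar\lambda)\le3R+C\rho\,r_j(\mu_j)$. Summing over $j$ proves (3).

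Next suppose that the graph is planar, and let $\rho=(M\log M)^{2/(2k+1)}$. The average degree is below 6, so at least half of the vertices have degree at most 12. If $\mu_*\le1/12$, then (R3) gives $R\ge cM$, and $\lambda=0$ again satisfies (3).

Otherwise, use the values $\rho^{i/2}/12$ $(i=1,\ldots,k)$. For a non-constant surface, round $\mu_j$ up if possible, and assign the largest value if not. The cost is a factor of at most $\rho$ in the first case. In the second it is at most $2+C\rho^{2k+1}/\rho^{2k}$, by Lemma 3.

Give every constant surface the value assigned to one fixed non-constant surface. By (R3), its risk is no larger than the risk of that surface, so (3) follows. If all surfaces are constant, use $\max_j\mu_j$ for all of them.

Combining (3) with Lemma 1(b) and (c), and taking the better choice of $\rho$ in the planar case, we obtain the following theorem.

**Theorem 1.** Assume (C1). For every connected graph, all coefficients, and every $k\ge1$,
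$$
\overline R_k\le C\kappa^2p\,(M^2\log M)^{1/(k+3)}\,\underline R_p .
$$
If the graph is also planar, then, with $\alpha_k$ as in (1),
$$
\overline R_k\le C\kappa^2p\,(M\log M)^{\alpha_k}\,\underline R_p .
$$

## 4 Construction of examples

We now construct surfaces that benefit from fusion only when the hyperparameter lies in a prescribed window. Surfaces with disjoint windows cannot share a hyperparameter.

### 4.1 Graphs and coefficient surfaces

Let $s\ge2$ be a power of two, and let $I=\{i_0,\ldots,i_1\}$ with $1\le i_0\le i_1$. Put
$$
N=s^{\max\{i_1+3,\,2i_1+1\}},\qquad a_i=s^i,\qquad h_i=s^{i+1},\qquad w_i=N/h_i\qquad(i\in I).
$$
The choice of $N$ makes each $w_i$ a multiple of both $s^2$ and $s^{i_1}$. These two requirements produce the two terms in (1).

To form *piece* $i$, take a rectangular lattice with $w_i$ columns and $9h_i$ rows. Divide it into *layers* $l=1,\ldots,3h_i$, each consisting of a bottom, a middle, and a top row. Call a column *spare* if its index is a multiple of $a_i$, and *ordinary* otherwise. Then delete

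- all horizontal edges in the middle rows;
- the vertical edges between consecutive layers in the spare columns.

Place the pieces side by side, and join neighboring pieces by one edge in their lowest row. The result is a connected subgraph of the square lattice with $M=9|I|N$ vertices.

For $i\in I$, let the surface $\beta^{(i)}$ equal $\min\{(l-h_i)_+,h_i\}$ on layer $l$ of piece $i$, and zero on the other pieces. It is a staircase between two plateaus. When $i_0=1$, let $\beta^{(0)}$ be the indicator of a set of $N/s^2$ middle-row vertices. Write $d^{(i)},r^{(i)}$ for the corresponding functions, and define the disjoint windows
$$
U_0=[0,\ s/8),\qquad U_i=(s^i/8,\ s^{i+1}/8)\quad(i\in I).
$$

The mechanism is as follows. On a staircase, the jumps force a flow at full capacity through each layer. On a chain, this saturation is a known obstacle to fusion (Rojas and Wahlberg 2014). Our spare columns relieve a fraction of order $1/a_i$ of the flow, so the middle vertices are fused only when $\lambda$ is at least of order $a_i$. The same flow shifts the plateaus by order $\lambda/h_i$, which limits $\lambda$ from above.

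**Lemma 4.** (a) There is an absolute constant $c_0$ such that, for $i\in I$,
$$
r^{(i)}\big(c_0s^i\sqrt{\log s}\big)\le C\Big(\frac{N\log s}{s^2}+\frac M{s^{2i_0}}\Big).
$$
If $i_0=1$, both $r^{(0)}(c_0\log s)$ and $r_{\rm c}(c_0\log s)$ are at most $CM(\log s)^2/s^2$.

(b) Let $\zeta$ have independent centered Gaussian coordinates with variances in $[1,\kappa]$. For each surface $\beta^{(i)}$, with probability at least $1-C\kappa/N$,
$$
d^{(i)}(\zeta,\lambda)^2\ge cN\qquad\text{for all }\lambda\in[0,\infty)\setminus U_i .
$$

The proof is in Appendix C.

### 4.2 Gain from one additional hyperparameter

Take $I=\{1,\ldots,k\}$, so that $s^2=N^{\alpha_k}$ and $M=9kN$. Give $k+1$ variables the surfaces $\beta^{(0)},\ldots,\beta^{(k)}$, and give any remaining variables constant surfaces. Lemma 4(a) uses only $k+1$ distinct hyperparameters, so Lemma 1(b) yields
$$
\overline R_{k+1}\le C\kappa pM(\log s)^2/s^2 .
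$$

On the other hand, every $\lambda\in\Lambda_k$ leaves at least one of the $k+1$ variables outside its window. For large $s$, the events in Lemma 4(b) hold together with probability at least $1/2$. On their intersection, Lemma 1(a) gives
$$
\inf_{\lambda\in\Lambda_k}\ell_n(\lambda)\ge\min\{T_n,\ cN/\kappa\}.
$$
This proves the following theorem.

**Theorem 2.** Fix $p>k\ge1$ and $\kappa\ge1$. For every sufficiently large power of two $s$, there are a connected subgraph of the square lattice with $M=9ks^{2/\alpha_k}$ vertices and coefficients on it such that, for every design satisfying (C1),
$$
\underline R_k\ge c_1M,\qquad \overline R_{k+1}\le c_2M^{1-\alpha_k}(\log M)^2 .
$$
The positive constants $c_1,c_2$ depend only on $k$, $p$, and $\kappa$.

These values of $M$ form a geometric sequence. Hence, over connected planar graphs with at most $M$ vertices, the suprema of both $\underline R_k/\overline R_p$ and $\overline R_k/\underline R_p$ lie between constant multiples of
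$$
M^{\alpha_k}/(\log M)^2\qquad\text{and}\qquad(M\log M)^{\alpha_k}
$$
for all large $M$. This establishes (1).

A polynomial gap between Models 1 and 2 also occurs when no edges are deleted.

**Proposition 1.** Let $p=2$ and fix $\kappa$. On the full $q\times q$ lattice, with $q$ a sufficiently large power of four and $M=q^2$, there are coefficients such that, under (C1),
$$
\underline R_1\ge cM^{3/4}/\kappa,\qquad\overline R_2\le C\kappa M^{1/2}(\log M)^2 .
$$

The proof is in Appendix D.

### 4.3 Number of hyperparameters needed for a constant factor

We now leave $p$ unrestricted. On any connected graph, modify the $\mu_j$ of Lemma 1(c) as follows.

- Give all constant surfaces the largest of their values. This does not increase their risks.
- For a non-constant surface with $\mu_j\le1/M$ or $\mu_j>M$, use $0$. This costs a constant factor, because $r_j(\mu_j)\ge cM$. The last bound follows from (R3) in the first case, and from (R1) and (R4) in the second.
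- Round every remaining $\mu_j$ up to a power of two. By (R2), this costs a factor of at most 4.

At most $2\log_2M+4$ distinct values remain.

For the converse, take $I=\{2k+1,\ldots,4k\}$ and $p=2k$ variables with surfaces $\beta^{(i)}$ $(i\in I)$. Then $M=18ks^{8k+1}\le s^{14k}$ and $M/s^{2i_0}\le2N/s^2$. Lemmas 4(a) and 1(b) give $\overline R_p\le C\kappa kN(\log s)/s^2$.

Every $\lambda\in\Lambda_k$ leaves at least $k$ variables outside their windows. If $s$ is large in terms of $\kappa$, the $2k$ events in Lemma 4(b) hold together with probability at least $1/2$, whatever the value of $k$. Thus $\underline R_k\ge ckN/\kappa$, and
$$
\frac{\underline R_k}{\overline R_p}\ge\frac{cs^2}{\kappa^2\log s},\qquad k\ge\frac{\log M}{14\log s}.
$$
Fixing a large $s$ and letting $k$ grow gives the second half of the following theorem.

**Theorem 3.** Assume (C1). For every connected graph, every $p$, and all coefficients,
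$$
\overline R_k\le C\kappa^2\underline R_p\qquad\text{whenever }k\ge2\log_2M+4 .
$$
Conversely, for every $K>1$ there is $c_3>0$, depending only on $K$ and $\kappa$, with the following property. There are arbitrarily large connected planar graphs, integers $k\ge c_3\log M$, and coefficients for $p=2k$ variables such that $\underline R_k\ge K\overline R_p$.

## 5 Conclusion

We asked how much can be gained by selecting the number of Laplace distributions in an SVC model. For the posterior mode, with a well-conditioned design and a fixed number of variables, the worst-case asymptotic gain over $k$ hyperparameters on planar graphs is $M^{\alpha_k}$ up to logarithms. The whole gain can come from a single additional hyperparameter. In such cases, no improvement of a criterion within the smaller class can recover it. On the other hand, there is always a class with order $\log M$ hyperparameters that is within a constant factor of Model 2, however many variables there are.

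These results compare the best risks available in each class, and do not show that PIIC or WAIC attains them. They concern the plug-in predictive distribution, and the exponents for the full Bayesian predictive distribution may differ. It also remains to treat jumps that shrink with the sample size, and to find the exponents for non-planar graphs when $k\ge3$.

## Appendix A. Proof of Lemma 1

Let $X$ be the $n\times Mp$ design matrix, and put
$$
\Gamma=X^{\rm T}X/\nu_n,\qquad\zeta=X^{\rm T}\varepsilon/(\sigma\sqrt{\nu_n}),\qquad\hat u=\sqrt{\nu_n}(\hat\theta_\lambda-\theta)/\sigma .
$$
Then $\zeta\sim{\rm N}(0,\Gamma)$ and $\ell_n(\lambda)=\hat u^{\rm T}\Gamma\hat u$. The matrix $\Gamma$ is block diagonal over regions, with eigenvalues in $[1,\kappa]$. Hence the subvector $\zeta_j$ belonging to variable $j$ has the stated distribution. The optimality condition is
$$
\Gamma\hat u=\zeta-(\lambda_j\hat\gamma_j)_{j},
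$$
where $\hat\gamma_j$ is a subgradient of $\|D\cdot\|_1$ at the $j$-th estimated surface.

(a) Let $F_j$ be the subdifferential at $\theta_{\cdot j}$. For any $\gamma_j\in F_j$, monotonicity of the subdifferential gives $(\hat\gamma_j-\gamma_j)^{\rm T}\hat u_j\ge0$. Therefore
$$
\ell_n(\lambda)\le\|\zeta-(\lambda_j\gamma_j)_j\|\,\|\hat u\|\le\|\zeta-(\lambda_j\gamma_j)_j\|\,\ell_n(\lambda)^{1/2},
$$
which proves the upper bound.

Let $\delta$ be the smallest absolute size of a jump among the true surfaces, with $\delta=1$ if there is none. Set $T_n=\nu_n\delta^2/(4\sigma^2)$. If $\ell_n(\lambda)<T_n$, then $\|\hat\theta_\lambda-\theta\|_\infty<\delta/2$, so every true jump is estimated with the correct sign. Thus $\hat\gamma_j\in F_j$, and
$$
\sum_jd_j(\zeta_j,\lambda_j)^2\le\|\Gamma\hat u\|^2\le\kappa\,\ell_n(\lambda).
$$

(b) In distribution, $\sqrt\kappa z$ is $\zeta_j$ plus an independent centered vector. Since the squared distance to a convex set is convex, Jensen's inequality gives ${\rm E}[d_j(\zeta_j,\sqrt\kappa\lambda_j)^2]\le\kappa r_j(\lambda_j)$. Now apply (a), noting that $\Lambda_k$ is invariant under scaling.

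(c) Put $r_j^*={\rm E}[\inf_\lambda d_j(z,\lambda)^2]$. The infimum is the squared distance to a convex cone, and $\zeta_j$ is distributed as $z$ plus an independent centered vector. Hence ${\rm E}[\inf_\lambda d_j(\zeta_j,\lambda)^2]\ge r_j^*$. The sum of these infima is at most $\|\zeta\|^2$, whose second moment is bounded in $n$. The truncation at $T_n$ in (a) is therefore negligible, and $\underline R_p\ge\kappa^{-1}\sum_jr_j^*$.

It remains to find, for one surface, a value $\mu$ with $r(\mu)\le50r^*$. We have $r^*\ge1$, because $F$ is orthogonal to the constant vector. If $b=0$, then $r(\mu)\downarrow r^*$ as $\mu\to\infty$, by (R2) and dominated convergence.

If $b>0$, set $\mu=4\sqrt{r^*}/b$. Every $x\in F$ satisfies $x^{\rm T}v\ge b^2$, so
$$
\lambda b\le d(z,\lambda)+|z^{\rm T}v|/b .
$$
By Markov's inequality, with probability at least $1/2$ we have both $|z^{\rm T}v|/b\le2$ and $d(z,\lambda)<2\sqrt{r^*}$ for some $\lambda$. That $\lambda$ is at most $\mu$, so (R2) gives $d(z,\mu)\le6\sqrt{r^*}$ on this event.

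The function $d(\cdot,\mu)$ is 1-Lipschitz, so its variance is at most 1 by the Gaussian Poincaré inequality. A mean is within one standard deviation of a median, and hence $r(\mu)\le(6\sqrt{r^*}+1)^2+1\le50r^*$. ∎

## Appendix B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Write $v=D^{\rm T}\omega$ with $\omega$ admissible, and put $Z=\|z\|_\infty$. By duality,
$$
d(z+\lambda v,\lambda)^2=\max_u\big[2z^{\rm T}u-\|u\|^2-2\lambda\{\Delta(u)-v^{\rm T}u\}\big],
$$
where
$$
\Delta(u)-v^{\rm T}u=\sum_{e\text{ flat}}\{|(Du)_e|-\omega_e(Du)_e\}.
$$
Clipping the coordinates of $u$ to $[-Z,Z]$ multiplies each $(Du)_e$ by a factor in $[0,1]$, so it does not increase this sum. It also does not decrease $2z^{\rm T}u-\|u\|^2$. We may therefore restrict the maximum to $\|u\|_\infty\le Z$.

For such $u$, we have $\Delta(u)\ge\|Du\|_1-4LZ$. It follows that
$$
d(z+\lambda v,\lambda)^2\le d_{\rm c}(z+\lambda v,\lambda)^2+8\lambda LZ .
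$$
Both distances are 1-Lipschitz in their first argument, which gives the claim. ∎

**Proof of Lemma 3.** We use two standard tools: the decomposition of total variation over level sets (see Chambolle and Darbon 2009), and the counting of sets by their boundary edges (as in Fan and Guan 2018).

For a nonempty subset $A$ of a group, let $P(A)$ be the number of flat edges with exactly one end in $A$. Define
$$
W=\max_A\frac{|z^{\rm T}1_A|}{\sqrt{|A|\{1+P(A)\}}}.
$$
Because a group is connected, these boundary edges determine $A$ up to complementation within the group. At most $2M^{2t+1}$ sets therefore have $P(A)=t$. A union bound gives
$$
\Pr(W>x)\le4\sum_{t\ge0}(M^2e^{-x^2/2})^{t+1},
$$
and hence ${\rm E}[W^4]\le C(\log M)^2$.

Fix $u$ with $\|u\|\le1$. For $t>0$, split $\{u>t\}$ and $\{u<-t\}$ into connected components using flat edges only. Let $\mathcal A_t$ consist of the vectors $\chi=1_A$ for components $A$ of the first set, and $\chi=-1_A$ for components of the second. No flat edge joins two components of the same set, so
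$$
u=\int_0^\infty\sum_{\chi\in\mathcal A_t}\chi\,{\rm d}t,\qquad
z^{\rm T}u-\lambda\Delta(u)=\int_0^\infty\sum_{\chi\in\mathcal A_t}\{z^{\rm T}\chi-\lambda\Delta(\chi)\}\,{\rm d}t. \tag{4}
$$
Each $\Delta(\chi)$ is an integer, so there are two kinds of terms.

(i) *Terms with $\Delta(\chi)\le0$.* Let $u'$ be their contribution to $u$. Then $|u'_m|\le|u_m|$ for every $m$. Replacing $\lambda$ by $\mu$ does not decrease these terms. Since $\Delta$ is sublinear, their total is at most $z^{\rm T}u'-\mu\Delta(u')\le d(z,\mu)$.

(ii) *Terms with $\Delta(\chi)\ge1$.* Put $f=b\sqrt M$. By (R4), $f\ge1$ and $\Delta(\chi)\ge P(A)-f$. Thus $1+P(A)\le3f\Delta(\chi)$, and
$$
z^{\rm T}\chi-\lambda\Delta(\chi)\le W\sqrt{3f|A|\Delta(\chi)}-\lambda\Delta(\chi)\le\frac{3W^2f|A|}{4\lambda}.
$$
Since $\int_0^\infty\sum|A|\,{\rm d}t\le\|u\|_1\le\sqrt M$, these terms total at most $W^2bM/\lambda$.

Maximizing (4) over $u$ gives $d(z,\lambda)\le d(z,\mu)+W^2bM/\lambda$. Therefore
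$$
r(\lambda)\le2r(\mu)+Cb^2(M\log M)^2/\lambda^2 .
$$
Finally, $b^2\le r(\mu)/\mu^2\le r(\mu)/\lambda^2$ by (R1). ∎

## Appendix C. Proof of Lemma 4

### C.1 Flows that absorb the noise

To bound $r(\lambda)$ from above, it suffices to exhibit an admissible $\omega$, depending on $z$, for which $z-\lambda D^{\rm T}\omega$ is small. We use two constructions.

*Truncation.* Let $Q$ be a set of at least two vertices, and let $z_Q$ be the restriction of $z$ to $Q$. Suppose that $z_Q=D^{\rm T}\eta+\pi$, where ${\rm E}\|\pi\|^2\le3$. Suppose also that $\eta$ is linear in $z_Q$, is supported on at most $2|Q|$ edges inside $Q$, and has ${\rm Var}(\eta_e)\le\tau_e^2$.

Replace $\eta$ by zero whenever some $|\eta_e|$ exceeds $3\tau_e\sqrt{\log|Q|}$. This happens with probability at most $4|Q|^{-7/2}$. Since ${\rm E}\|z_Q\|^4\le3|Q|^2$, the Cauchy–Schwarz inequality shows that the new flow satisfies
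$$
|\eta_e|\le3\tau_e\sqrt{\log|Q|},\qquad{\rm E}\|z_Q-D^{\rm T}\eta\|^2\le7. \tag{5}
$$

*Squares.* The following argument gives the logarithmic noise level on the lattice found by Hütter and Rigollet (2016). Let $Q$ be a full $q\times q$ lattice, where $q\ge2$ is a power of two. Halve it recursively in alternating directions. Each halving gives a Haar vector of unit norm, taking opposite constant values on the two halves.

Every rectangle that occurs has aspect ratio at most 2. Its Haar vector therefore equals $D^{\rm T}\eta$ for a flow running straight from one half to the other with $|\eta_e|\le1$. Each edge lies in at most $2\log_2q$ of the rectangles, and the Haar coefficients of $z_Q$ are independent standard normal variables. Hence (5) applies with $\tau_e^2=2\log_2q$ and with $\pi$ the constant part of $z_Q$. The resulting flow is bounded by $C\log q$.

Now restore the deleted edges of a piece, tile it with squares of side $q=s^{i_0}$, and use this flow in each square. Reroute the flow on a deleted middle-row edge through the bottom row of its layer. Reroute the flow on a deleted vertical edge through the column on its left. These detours have length three and preserve $D^{\rm T}\eta$, and each edge lies on at most two of them. We obtain a flow within the piece such that
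$$
\|\eta\|_\infty\le C\log(s^{i_0}),\qquad{\rm E}\|z_{\rm piece}-D^{\rm T}\eta\|^2\le63N/s^{2i_0}. \tag{6}
$$

### C.2 Proof of (a)

Fix $i\in I$, drop the subscript from $a_i,h_i,w_i$, and orient vertical edges upward. Put
$$
\phi_l=\min\{1,\ l/h,\ (3h-l)/h\}\qquad(0\le l\le3h).
$$
We define a flow $\omega$ on piece $i$. On every edge from layer $l$ to layer $l+1$, it equals $\phi_l$. Within layer $l$, each ordinary column sends $\phi_l\{1-1/(2a)\}$ straight up. It also sends $\phi_l/(2a)$ along the bottom row to the next spare column on its right, up that column, and back along the top row.

The jumps of $\beta^{(i)}$ lie between layers $l$ and $l+1$ for $h\le l<2h$, where $\phi_l=1$. Thus $\omega$, extended by zero, is admissible. Within a layer it leaves unused capacity of at least $1/(2a)$ on vertical edges, and at least $1/2$ on horizontal edges.

The vector $D^{\rm T}\omega$ vanishes except at the bottom vertices of ordinary columns, where it equals $\phi_{l-1}-\phi_l$. Hence
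$$
\|D^{\rm T}\omega\|^2\le2w/h=2N/s^{2i+2}. \tag{7}
$$

Cut the layers of piece $i$ into $3N/s^2$ cells of $s^2$ columns each. In each cell, move the noise at every middle vertex to the vertex below it. Then use horizontal flows to equalize the bottom row and, separately, the top row. The vertical flows have variance at most 1, the horizontal flows have variance at most $s^2$, and ${\rm E}\|\pi\|^2=2+1$. Apply (5) in each cell and (6) on the other pieces, and call the combined flow $\eta$.

Let $\lambda=c_0s^i\sqrt{\log s}$. For a large absolute constant $c_0$, the flow $\eta/\lambda$ fits within the unused capacities, and it vanishes on the jumps. Thus $\omega+\eta/\lambda$ is admissible. The residuals in different cells and pieces have disjoint supports, so (5)–(7) give
$$
r^{(i)}(\lambda)\le2\lambda^2\|D^{\rm T}\omega\|^2+2{\rm E}\|z-D^{\rm T}\eta\|^2\le C\Big(\frac{N\log s}{s^2}+\frac M{s^{2i_0}}\Big).
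$$

If $i_0=1$, use (6) on every piece with $\lambda=c_0\log s$. This gives $r_{\rm c}(\lambda)\le7M/s^2$. For $\beta^{(0)}$, overwrite $\eta/\lambda$ with the required signs on the $2N/s^2$ jumps. Since $\|D\|_{\rm op}^2\le8$, this changes the residual by a vector of squared norm at most $64\lambda^2N/s^2$. ∎

### C.3 Proof of (b)

We insert test vectors into (2). They do not depend on $\lambda$, so the bounds hold simultaneously in $\lambda$. First let $i\in I$.

(i) *The case $\lambda\le a/8$.* The layers $h<l<2h$ of piece $i$ have jumps both below and above. They contain $N'=(h-1)w\ge N/2$ middle vertices. In these layers, set $u=-1$ on the bottom rows, $u=1$ on the top rows, and $u_m={\rm sgn}\,\zeta_m$ on the middle rows. Set $u=0$ elsewhere.

In each such layer, every column contributes 2 to $\Delta(u)$ through its flat edges, and every ordinary column contributes $-2$ through its jumps. Horizontal edges contribute nothing. Hence $\Delta(u)=2N'/a$ and $\|u\|^2\le3N'$.

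The variable $\zeta^{\rm T}u$ is a sum of $N'$ independent terms, each with mean at least $\sqrt{2/\pi}>3/4$ and variance at most $3\kappa$. By Chebyshev's inequality, $\zeta^{\rm T}u\ge N'/2$ with probability at least $1-96\kappa/N$. On this event,
$$
d^{(i)}(\zeta,\lambda)\ge\frac{N'/2-N'/4}{\sqrt{3N'}}\ge\sqrt{N/96}.
$$

(ii) *The case $\lambda\ge h/8$.* Take $u=-1_H$ with $H=\{\beta^{(i)}>0\}$. Then $|H|=6N$ and $\Delta(u)=-w(1-1/a)\le-w/2$. Therefore
$$
d^{(i)}(\zeta,\lambda)\ge\frac{N/16-\zeta^{\rm T}1_H}{\sqrt{6N}} .
$$
By Chebyshev's inequality, $|\zeta^{\rm T}1_H|\le N/32$ with probability at least $1-C\kappa/N$.

Finally, for $\beta^{(0)}$ and $\lambda\ge s/8$, take $u=-\beta^{(0)}$. The chosen vertices are pairwise non-adjacent and have degree two, so $\Delta(u)=-2N/s^2$. Hence
$$
d^{(0)}(\zeta,\lambda)\ge\sqrt N/4+\zeta^{\rm T}u/\|u\|.
$$
The last term is centered with variance at most $\kappa$, and Chebyshev's inequality completes the proof. ∎

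## Appendix D. Proof of Proposition 1

Let the first surface equal $\min\{(l-q/4)_+,q/2\}$ on row $l$. Let the second be the indicator of the main diagonal.

For the first surface, put the flow $\min\{1,4l/q,4(q-l)/q\}$ on all edges from row $l$ to row $l+1$. This flow $\omega$ is admissible, uses no horizontal edge, and has $\|D^{\rm T}\omega\|^2=8$. Equalize the noise in each row and apply (5) with $\tau_e^2=q$. This gives $r_1(3\sqrt{q\log q})\le Cq\log q$.

For the second surface, apply the square construction of Appendix C.1 to the whole lattice, and overwrite the flow on the at most $4q$ jumps. This gives $r_2(C\log q)\le Cq(\log q)^2$. Lemma 1(b) now yields the bound on $\overline R_2$.

Consider next a common value $\lambda$. If $\lambda\ge q^{1/4}/8$, test the second surface with minus the indicator of the diagonal. Then $\Delta(u)\le-2q$, so
$$
d_2(\zeta_2,\lambda)\ge q^{3/4}/4+\zeta_2^{\rm T}u/\|u\| .
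$$
This is at least $q^{3/4}/8$ with probability tending to one as $q\to\infty$.

If $\lambda\le q^{1/4}/8$, cut the rows $q/4<l<3q/4$ into $S=(q/2-1)\sqrt q$ segments of length $\sqrt q$. On each segment, let $u$ be the sign of the sum of $\zeta_1$ over that segment, and let $u=0$ elsewhere. The jump terms cancel at each vertex of these rows, so $\Delta(u)\le2S$. Also $\|u\|^2\le S\sqrt q$.

By Chebyshev's inequality, $\zeta_1^{\rm T}u\ge Sq^{1/4}/2$ with probability at least $1-16\kappa/S$. On this event, $d_1(\zeta_1,\lambda)\ge\sqrt S/4$.

Thus, for large $q$, with probability at least $1/2$, we have $d_1(\zeta_1,\lambda)^2+d_2(\zeta_2,\lambda)^2\ge cq^{3/2}$ for all $\lambda\ge0$. Lemma 1(a) gives the bound on $\underline R_1$. ∎
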